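\documentclass[preprint]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypotheses}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

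\begin{document}

\begin{frontmatter}

\title{Linear pencils and source conditions along the range of positiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A+\la B$ be a pencil of bounded selfadjoint operators which is positive semidefinite exactly on a compact interval with nonempty interior $J$. The range of $(A+\la B)^{1/2}$ is known to be the same for all $\la\in J$. For a vector $b$ in this range, we characterize the possible sets of pairs $(\la,s)$ such that $b$ lies in the range of $(A+\la B)^s$. They are the $F_\sigma$ regions whose upper boundary is a superharmonic function on the plane slit along $\RR\setminus J$, possibly raised on a set of capacity zero. As a consequence, the parameters for which a regularized indefinite least squares problem is solvable can form any $F_\sigma$ subset of $J$. Nevertheless, solvability on a compact set of positive capacity forces a polynomial rate of approximation at every other parameter, and the optimal exponent is a harmonic measure.
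\end{abstract}

\end{frontmatter}

\section{Introduction}

This work originates in the following question about the normal equations of quadratic programming.

\begin{prob}\label{pb1}
Let $A$ and $B$ be bounded selfadjoint operators on a Hilbert space $\HH$, and let $P(\la)=A+\la B$. Suppose that
\[
I_\geq(A,B):=\{\la\in\RR:\ P(\la)\geq 0\}=[\la_-,\la_+],\qquad \la_-<\la_+,
\]
and put $J=(\la_-,\la_+)$. Given a right-hand side $b(\la)=b_0+\la b_1$, describe the set of $\la\in J$ for which the equation
\begin{equation}\label{normal}
(A+\la B)x=b(\la)
\end{equation}
has a solution, and determine what its solvability for some values of $\la$ implies at the remaining ones.
\end{prob}

Equation \eqref{normal} is the Lagrange condition for the minimization of a quadratic function under one quadratic equality constraint (a QP1EQC problem). For matrices, the interval $I_\geq(A,B)$ was analyzed in \cite{HLS}. For operators, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite[Prop.~3.3, Cor.~3.6, Cor.~3.7]{GMM1} proved that the nullspace of $P(\la)$, the closedness of its range, and the subspace
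\[
\Rg:=R\big(P(\la)^{1/2}\big)
\]
are all independent of $\la\in J$. In \cite{GMM3} they gave criteria for two of the ranges $R(P(\la))$ to coincide, and showed that all of them equal $R(A)+R(B)$ if the QP1EQC problem is solvable for all data in a natural class. The case in which $R(P(\la))$ does vary with $\la$, and the right-hand side is fixed, does not seem to have been studied.

We assume that $b_0,b_1\in\Rg$, which means that the Lagrangian is bounded below for every $\la\in J$. To measure how far \eqref{normal} is from being solvable, or how regular its solution is, we consider the \emph{source set} and the \emph{order function} of $b$:
\begin{align}\label{source}
W&=\big\{(\la,s)\in J\times[\half,\infty):\ b(\la)\in R\big(P(\la)^s\big)\big\},\\
\sigma(\la)&=\sup\{s:\ (\la,s)\in W\}.\nonumber
\end{align}
The name comes from regularization theory, where membership in the range of a fractional power is called a source condition and governs convergence rates \cite{EHN,Neu,And}. The section of $W$ at $s=\half$ is all of $J$, and its section at $s=1$ is the set in Problem \ref{pb1}. Our main result is a complete description of the sets $W$ that occur.

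We apply it to the regularization of the indefinite least squares problem with a quadratic constraint studied in \cite{GMM1,GMM2}.

\begin{prob}\label{pb2}
Let $\KK$ and $\EE$ be Krein spaces, $T:\HH\to\KK$ a bounded operator with closed range, and $V:\HH\to\EE$ a bounded surjection. For fixed $(w_0,z_0)\in\KK\times\EE$, determine the values of the regularization parameter $\rho$ for which
\[
F_\rho(x)=[Tx-w_0,Tx-w_0]_\KK+\rho\,[Vx-z_0,Vx-z_0]_\EE
\]
attains its infimum, and how fast the infimum can be approached for the other values.
\end{prob}

We now describe the contents. Section \ref{prelim} collects the tools that we need from operator theory and potential theory.

In Section \ref{pencils} we show that a subset $W$ of $J\times[\half,\infty)$, whose vertical sections are intervals containing $\half$, is a source set if and only if it is an $F_\sigma$ set and its upper boundary $\sigma$ satisfies
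\[
\sigma\geq\half+u\quad\text{on $J$, with equality outside a set of logarithmic capacity zero,}
\]
where $u$ is $+\infty$ or a nonnegative superharmonic function on the slit plane
\[
\Omega=\CC\setminus(\RR\setminus J).
\]
Moreover, $B$ can be chosen with closed range precisely when $u$ can be chosen superharmonic also for all large $|z|$, see Theorem \ref{main}. Thus the invariance found in \cite{GMM1} fails for every $s>\half$, and a minimum principle takes its place. For instance, if $\sigma>\half$ on a set of positive capacity, then $\sigma>\half$ on all of $J$.

Section \ref{QP} deals with Problem \ref{pb2}. The parameters $\rho\in J$ for which the infimum is attained form an arbitrary $F_\sigma$ set (Theorem \ref{Fsigma}). If this set contains a compact set $K$, then adding a penalty $\eps\|x\|^2$ to $F_\rho$ changes its infimum by $O(\eps^\theta)$, for every $\rho\in J\setminus K$ and every $\theta$ smaller than the harmonic measure of $K$ in $\Omega\setminus K$ at $\rho$. This exponent is optimal (Theorem \ref{rate}). We end with a QP1EQC problem that has a finite value at every level of the constraint, and a minimizer only at prescribed levels, such as the rational ones.

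The closest antecedents of the method lie in function theory. Lelong \cite{Lel} and Sathaye \cite{Sat} identified the sets of directions along which a divergent power series in two variables converges with the polar $F_\sigma$ sets; see \cite{ALM} for series with holomorphic coefficients. Our proof of necessity adapts the subharmonicity argument of that theory to the resolvents of the pencil. A characterization in a similar spirit, for dimensions under holomorphic motions, appears in \cite{FRY}. Most of our work goes into the converse. There the set $W$ has to be reproduced exactly, including the points of its boundary, by a family of operators that is both linear in $\la$ and positive.

\section{Preliminaries}\label{prelim}

Hilbert spaces are complex and separable, and inner products are linear in the first variable. We write $\LL(\HH)$ for the bounded operators on $\HH$, $\LL(\HH)^+$ for the positive semidefinite ones, and $R(H)$ and $\spec(H)$ for the range and the spectrum of $H\in\LL(\HH)$. We set $\eps_n=e^{-n}$ for $n\in\NN=\{1,2,\dots\}$.

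Let $H\in\LL(\HH)^+$, and let $\mu_b$ be the scalar spectral measure of $H$ at $b\in\HH$. For $s>0$, the vector $b$ belongs to $R(H^s)$ if and only if $\int x^{-2s}\,d\mu_b(x)<\infty$. The next lemma is a weak form of the converse theorems for iterated Tikhonov regularization \cite{Neu,And}.

\begin{lema}\label{spectral}
Let $H\in\LL(\HH)^+$, $b\in R(H^{1/2})$ and $\sigma=\sup\{s: b\in R(H^s)\}$. Then, for every $m\in\NN$,
\[
\min\{m,\sigma\}=\liminf_{n\to\infty}\ \min\Big\{m,\ -\frac1n\log\big\|\eps_n^m(H+\eps_nI)^{-m}b\big\|\Big\}.
\]
\end{lema}

\begin{proof}
If $0<s\leq m$, then $\eps^mx^s(x+\eps)^{-m}\leq\eps^s$ for $x\geq0$. So the norm above is $O(\eps_n^s)$ when $b\in R(H^s)$. Conversely, its square is at least $4^{-m}\mu_b([0,\eps_n])$. If the norm is $O(\eps_n^{s})$, summing over the intervals $(\eps_{n+1},\eps_n]$ gives $\int x^{-2s'}d\mu_b<\infty$ for $0<s'<s$.
\end{proof}

For potential theory we refer to \cite{AG,Ran}. Polar sets are the sets of outer logarithmic capacity zero. They are stable under countable unions and have Hausdorff dimension zero. A property holds \emph{quasi-everywhere} (q.e.) if it holds outside a polar set. Given a domain $D\subseteq\CC$, we denote by $\St(D)$ the set formed by the nonnegative superharmonic functions on $D$ and the constant $+\infty$.

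We use three basic facts without further comment. A function in $\St(D)$ that vanishes at one point vanishes identically. An inequality between superharmonic functions that holds almost everywhere holds everywhere. If $f:D\to\HH$ is holomorphic, then $\log\|f\|$ is subharmonic or identically $-\infty$.

The next statement combines the Brelot--Cartan theorem with Choquet's topological lemma, see \cite[\S3.7 and \S5.7]{AG}. We write $f_*$ for the largest lower semicontinuous minorant of $f$.

\begin{thm}\label{BC}
Let $f$ be the infimum of a nonempty family of superharmonic functions on $D$ which is locally uniformly bounded below. Then $f_*$ is superharmonic and $f_*=f$ q.e. Moreover, the same function $f_*$ is obtained from some countable subfamily.
\end{thm}

Consequently, for every bounded $\varphi:D\to[0,\infty)$ there is a least function in $\St(D)$ which is $\geq\varphi$ q.e. We denote it by $\widehat\varphi$.

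\begin{prop}\label{green}
Assume that $D$ has a Green function $g$, and let $C\subset D$ be compact.
\begin{enumerate}[label=\roman*)]
\item If $C$ is polar and $z\in D\setminus C$, there is $p\in\St(D)$ with $p=+\infty$ on $C$ and $p(z)<\infty$.
\item Every $v\in\St(D)$, $v\not\equiv+\infty$, is on $C$ the increasing limit of potentials $\int g(\cdot,a)\varrho_n(a)\,da$, where $da$ is area measure and the $\varrho_n\geq0$ are continuous with compact support in $D$. These potentials are continuous and belong to $\St(D)$.
\item A nonnegative harmonic function on $D$ which is bounded above by a multiple of $g(\cdot,a)$, for some $a\in D$, is zero.
\end{enumerate}
\end{prop}

See \cite[Chapters 4 and 5]{AG}. For item \emph{ii}, balayage gives a compactly supported measure whose Green potential equals $v$ near $C$. Convolving this measure with a radial mollifier of small support amounts, on $C$, to mollifying $v$, and these mollifications increase to $v$.

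\section{The source sets of a linear operator pencil}\label{pencils}

In this section $J$ is a nonempty bounded open interval. By a \emph{source set} we mean a set of the form \eqref{source}, where $I_\geq(A,B)=\overline J$ and $b_0,b_1\in\Rg$. Besides $\Omega=\CC\setminus(\RR\setminus J)$, we use the domains
\[
\Omega_M=\Omega\cup\{z\in\CC:|z|>M\},\qquad 0<M\leq\infty,
\]
so that $\Omega_\infty=\Omega$. For any $W\subseteq J\times[\half,\infty)$, let $\sigma_W(\la)=\sup\{s:(\la,s)\in W\}$.

\begin{Def}
Let $D$ be a domain containing $J$. A set $W\subseteq J\times[\half,\infty)$ is \emph{$D$-admissible} if
\begin{enumerate}[label=(\alph*)]
\item $W$ is an $F_\sigma$ set and, for every $\la\in J$, the set $\{s:(\la,s)\in W\}$ is a (possibly degenerate) interval containing $\half$;
\item there is $u\in\St(D)$ such that $\sigma_W\geq\half+u$ on $J$, with equality q.e.\ on $J$.
\end{enumerate}
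\end{Def}

We shall prove that the source sets are exactly the $\Omega$-admissible sets. A real affine change of the parameter preserves source sets, $\Omega$-admissibility, and the property of being $\Omega_M$-admissible for some finite $M$. Hence, in the lemmas and in the proofs of this section we assume that
\[
J=(-1,1),\qquad\text{so that}\quad -A\leq B\leq A\quad\text{and}\quad\Rg=R(A^{1/2}).
\]

\subsection{Superharmonicity of the order function}

The operators
\[
G_n=(A+\eps_nI)^{-1/2}B\,(A+\eps_nI)^{-1/2}
\]
are selfadjoint contractions. They are regularized versions of the operator $G$ used in \cite{GMM1,GMM3}. Let $\Theta\subseteq[-1,1]$ be the closure of $\bigcup_n\spec(G_n)$, and define
\[
D_P=\{z\in\CC:\ 1+z\tau\neq0\ \text{for all }\tau\in\Theta\},\qquad \kappa(z)=\max_{\tau\in\Theta}|1+z\tau|^{-1}.
\]
Then $D_P$ is a domain containing $\Omega$, and $\kappa$ is continuous on it.

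\begin{lema}\label{resolvent}
The function $S_n(z)=\eps_n(P(z)+\eps_nI)^{-1}$ is defined and holomorphic on $D_P$, and
\begin{equation}\label{bounds}
\|S_n(z)\|\leq\kappa(z),\qquad\|S_n(z)A^{1/2}\|\leq\eps_n^{1/2}\kappa(z).
\end{equation}
Furthermore:
\begin{enumerate}[label=\roman*)]
\item if $R(B)$ is closed, then $\Omega_M\subseteq D_P$ for some finite $M$;
\item if $B=A^{1/2}GA^{1/2}$ with $G$ compact and selfadjoint, then $\CC\setminus D_P$ is countable.
\end{enumerate}
\end{lema}

\begin{proof}
The first assertions follow from $\|(I+zG_n)^{-1}\|\leq\kappa(z)$ and the factorization
\[
P(z)+\eps_nI=(A+\eps_nI)^{1/2}(I+zG_n)(A+\eps_nI)^{1/2}.
\]

\noindent\emph{i.} Let $B_0$ and $H_n$ be the compressions of $B$ and $(A+\eps_nI)^{-1}$ to $R(B)$. The nonzero spectrum of a product is invariant under cyclic permutations of the factors, so $G_n$ and $H_nB_0$ have the same nonzero spectrum. Now $B_0$ is invertible and $H_n\geq(\|A\|+1)^{-1}I$. Hence $\|(H_nB_0)^{-1}\|\leq M:=(\|A\|+1)\|B_0^{-1}\|$, and every nonzero $\tau\in\Theta$ satisfies $|\tau|\geq1/M$.

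\smallskip
\noindent\emph{ii.} The operators $Q_n=A^{1/2}(A+\eps_nI)^{-1/2}$ converge strongly to an orthogonal projection $Q$. Therefore the compact operators $G_n=Q_nGQ_n$ converge in norm to $QGQ$, and $\Theta$ is contained in the countable set $\spec(QGQ)\cup\bigcup_n\spec(G_n)$.
\end{proof}

\begin{prop}\label{necessity}
Every source set of the pencil $P$ is $D_P$-admissible.
\end{prop}

\begin{proof}
The vertical sections of $W$ are intervals containing $\half$, because $R(P(\la)^s)$ decreases with $s$. The map $(\la,s)\mapsto P(\la)^s$ is norm continuous on $J\times[\half,\infty)$. By weak compactness of closed balls, for each $k\in\NN$ the pairs $(\la,s)$ such that $b(\la)=P(\la)^sy$ with $\|y\|\leq k$ form a relatively closed set. This proves (a).

Write $b(z)=A^{1/2}h(z)$ with $h$ affine. For $m,n\in\NN$, the function
\[
v_{m,n}(z)=\min\Big\{m,\ -\frac1n\log\|S_n(z)^mb(z)\|\Big\}
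\]
is superharmonic on $D_P$. By \eqref{bounds},
\[
v_{m,n}(z)\geq\frac12-\frac1n\log^+\big(\kappa(z)^m\|h(z)\|\big).
\]
Put
\[
\psi_m=\liminf_{n\to\infty}v_{m,n}\qquad\text{and}\qquad u_m=\sup_{k\in\NN}\Big(\inf_{n\geq k}v_{m,n}\Big)_*.
\]
By Theorem \ref{BC}, $u_m$ is a bounded increasing limit of superharmonic functions, and so it is superharmonic. Also, $\half\leq u_m\leq\psi_m$ and $u_m=\psi_m$ q.e.

Since $\|S_n(z)^{m+1}b(z)\|\leq\kappa(z)\|S_n(z)^mb(z)\|$, we have $\psi_m\leq\psi_{m+1}$. Hence $u_m\leq u_{m+1}$ q.e., and thus everywhere. It follows that $u=\sup_mu_m-\half$ belongs to $\St(D_P)$, and that $\half+u\leq\sup_m\psi_m$ with equality q.e. Finally, $\sup_m\psi_m=\sigma_W$ on $J$ by Lemma \ref{spectral}.
\end{proof}

\subsection{Matrix pencils with prescribed growth}

We turn to the converse. In this subsection and in the next one we fix $M\in(1,\infty]$ and write
\[
D=\Omega_M,\qquad\Delta=\{\tau\in\RR:\ 1/M\leq|\tau|\leq1\},\qquad\Pi=J\times[0,\infty).
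\]
A point $(\la,t)\in\Pi$ corresponds to the exponent $s=t+\half$. Let $g$ be the Green function of $D$. A \emph{Green sum} is a nonempty finite sum
\[
v=\sum_i\alpha_i\,g(\cdot,a_i),
\]
where the $\alpha_i$ are positive rational numbers and $a_i\in\CC\setminus\RR$. Such a function is continuous on $J$.

We first approximate $e^{-nv}$ by rational functions with bounded partial fraction coefficients. The device of cutting a measure into pieces of unit mass is standard in weighted approximation, see \cite{Tot}.

\begin{lema}\label{rational}
Let $v$ be a Green sum, let $n\in\NN$ be such that every $n\alpha_i$ is an integer, and put $N=n\sum_i\alpha_i$. There are $\tau_0,\dots,\tau_N\in\Delta$ and $c_0,\dots,c_N\in\CC$, with $|c_j|\leq1$, such that
\[
r_n(\la)=\sum_{j=0}^N\frac{c_j}{1-\la\tau_j}\qquad\text{satisfies}\qquad\frac12\leq|r_n(\la)|\,e^{nv(\la)}\leq\frac1{1-|\la|},\quad\la\in J.
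\]
\end{lema}

\begin{proof}
The map $\zeta=1/z$ takes $D$ onto the complement of $\Delta$ in the Riemann sphere, with one point removed if $M<\infty$. So $g(z,a)=g_\Delta(1/z,1/a)$, where $g_\Delta$ is the Green function of that complement. The set $\Delta$ consists of one or two intervals, so it is regular for the Dirichlet problem. Setting $g_\Delta=0$ on $\Delta$, we have
\[
g_\Delta(\zeta,a)=\int\log|\zeta-\tau|\,d\nu_a(\tau)-\log|\zeta-a|+g_\Delta(\infty,a),\qquad\zeta\in\CC,
\]
for $a\in\CC\setminus\RR$, where the probability measure $\nu_a$ is the harmonic measure on $\Delta$ at $a$; see \cite[\S II.4]{ST}. Adding these identities, we obtain a positive measure $\nu$ of mass $N$ on $\Delta$ and a polynomial $p$ of degree $N$, without real zeros, such that
\begin{equation}\label{potential}
\int\log|\zeta-\tau|\,d\nu(\tau)-\log|p(\zeta)|=
\begin{cases}nv(1/\zeta)&\text{if }\zeta\in\RR,\ |\zeta|>1,\\ 0&\text{if }\zeta\in\Delta.\end{cases}
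\end{equation}
In particular, $\nu$ has no atoms. Let $\tau_0=-1$ and, for $1\leq j\leq N$, let $\tau_j$ be the least point with $\nu([-1,\tau_j])=j$. These points are distinct and belong to $\Delta$, and $\nu([\tau_{j-1},\tau_j])=1$. Define
\[
q(\zeta)=\prod_{j=0}^N(\zeta-\tau_j),\qquad c_j=\frac{p(\tau_j)}{q'(\tau_j)}.
\]
By partial fractions, $r_n(\la)=\zeta p(\zeta)/q(\zeta)$ for $\zeta=1/\la$.

Fix $j$. The inequality $|\tau-\tau_j|\leq|\tau_k-\tau_j|$ holds on $[\tau_{k-1},\tau_k]$ if $k>j$, and on $[\tau_k,\tau_{k+1}]$ if $k<j$. These $N$ intervals have unit mass and carry $\nu$. Therefore
\[
\log|q'(\tau_j)|=\sum_{k\neq j}\log|\tau_k-\tau_j|\geq\int\log|\tau-\tau_j|\,d\nu(\tau)=\log|p(\tau_j)|,
\]
that is, $|c_j|\leq1$.

Finally, let $0<|\la|<1$ and $f(\tau)=\log(1-\la\tau)$. By \eqref{potential},
\[
\log|r_n(\la)|+nv(\la)=\int f\,d\nu-\sum_{j=0}^Nf(\tau_j).
\]
Since $f$ is monotone, the integral lies between $\sum_{j<N}f(\tau_j)$ and $\sum_{j>0}f(\tau_j)$. So the right-hand side lies between $-f(\tau_N)$ and $-f(\tau_0)$, hence in $[-\log2,-\log(1-|\la|)]$. The case $\la=0$ follows by continuity.
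\end{proof}

We say that a function $v$ \emph{separates} a pair $(X,Y)$ of subsets of $\Pi$ if $t<v(\la)$ for every $(\la,t)\in X$, and $t>v(\la)$ for every $(\la,t)\in Y$. The next lemma turns $r_n$ into a matrix pencil with a single small eigenvalue. The component of a fixed vector along the corresponding eigenvector is a multiple of a value of $r_n$. This allows us to control all the powers of the pencil at once.

\begin{lema}\label{block}
Let $X,Y\subset\Pi$ be compact sets such that some Green sum separates $(X,Y)$, and let $\delta>0$. Then there are Hermitian matrices $A'$, $B'$ and a vector $b'$ such that $A'$ is invertible, $-A'\leq B'\leq A'\leq3I$, $\spec(B')\subseteq\Delta\cup\{0\}$, and
\[
\big\|(A'+\la B')^{-t-1/2}\,b'\big\|\ \begin{cases}\leq\delta&\text{for }(\la,t)\in X,\\ \geq1&\text{for }(\la,t)\in Y.\end{cases}
\]
\end{lema}

\begin{proof}
Let $v$ be a separating Green sum, and choose $\gamma\in(0,1)$ with $|\la|\leq1-\gamma$ on $X\cup Y$. Take $n$ as in Lemma \ref{rational}, so large that $\eta=e^{-n/2}$ satisfies $\eta^2\leq\gamma/2$. In $\CC^{N+1}$, let
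\[
\Gamma=\operatorname{diag}(\tau_0,\dots,\tau_N),\qquad d=\frac{(1,\dots,1)}{\sqrt{N+1}},\qquad h=\frac{(c_0,\dots,c_N)}{\sqrt{N+1}}.
\]
Then $\|d\|=1$, $\|h\|\leq1$ and $\PI{(I-\la\Gamma)^{-1}h}{d}=r_n(\la)/(N+1)$. For $x=(\xi,y)\in\CC\oplus\CC^{N+1}$, put $\ell(x)=\eta\xi+\PI yd$ and define
\[
\PI{A'x}{x}=|\ell(x)|^2+\|y\|^2,\qquad B'x=(0,-\Gamma y),\qquad b''=(0,h).
\]
The matrices $A'$ and $B'$ have the stated properties, and $Q(\la)=A'+\la B'$ acts by
\begin{equation}\label{action}
Q(\la)x=\big(\eta\,\ell(x),\ \ell(x)d+(I-\la\Gamma)y\big).
\end{equation}

Let $|\la|\leq1-\gamma$, and let $\mu$ be the least eigenvalue of $Q(\la)$. Since $Q(\la)\geq0\oplus\gamma I$, all the other eigenvalues are at least $\gamma$. Testing with $x=(1,0)$, and using that
\[
\eta^2\|x\|^2\leq2|\ell(x)|^2+3\|y\|^2\leq\frac3\gamma\PI{Q(\la)x}{x}\qquad\text{for all }x,
\]
we get
\begin{equation}\label{eigen}
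\frac{\gamma\eta^2}{3}\leq\mu\leq\eta^2\leq\frac\gamma2.
\end{equation}
In particular, $(1-\mu)I-\la\Gamma\geq\frac\gamma2I$. By \eqref{action}, a vector $x=(0,y)$ with $Q(\la)x=\mu x$ has $\ell(x)=0$, and then $y=0$. So there is an eigenvector of the form $x=(1,y)$. Again by \eqref{action}, $\ell(x)=\mu/\eta$ and
\[
y=-\frac\mu\eta\big((1-\mu)I-\la\Gamma\big)^{-1}d=-\frac{\mu}{\eta(1-\mu)}(I-\la'\Gamma)^{-1}d,\qquad\la'=\frac{\la}{1-\mu}.
\]
Here $\|y\|\leq2\eta/\gamma$, $|\la'|\leq(1-\gamma)/(1-\gamma/2)<1$ and $|\la'-\la|\leq2\eta^2$.

Let $s=t+\half$. Splitting $b''$ along $x$ and its orthogonal complement gives
\[
L_n^2\leq\|Q(\la)^{-s}b''\|^2\leq L_n^2+\gamma^{-2s},
\]
where
\[
L_n=\mu^{-s}\,\frac{|\PI hy|}{\|x\|}=\frac{\mu^{1-s}}{\eta}\cdot\frac{|r_n(\la')|}{(1-\mu)(N+1)\|x\|}.
\]
By \eqref{eigen}, $\log(\mu^{1-s}/\eta)=nt+O(1)$. Since $N=O(n)$ and $v$ is continuous on $J$, Lemma \ref{rational} yields
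\[
\log L_n=n\big(t-v(\la)\big)+o(n),
\]
uniformly for $(\la,t)\in X\cup Y$, as $n\to\infty$ through the allowed values. Therefore $\|Q(\la)^{-s}b''\|$ remains uniformly bounded on $X$, and tends to infinity uniformly on $Y$. It suffices to take $b'=cb''$, choosing first $c>0$ small and then $n$ large.
\end{proof}

\subsection{Separation by superharmonic functions}

Given a compact set $X\subset\Pi$, define
\[
\varphi_X(z)=\max\big(\{0\}\cup\{t:(z,t)\in X\}\big),\qquad z\in D.
\]
This function is bounded and upper semicontinuous, and vanishes outside a compact subset of $J$. In the next lemma $Y$ is allowed to touch the graph of $u$. This is what makes it possible to prescribe the boundary points of a source set, and it is the reason for the auxiliary point $\la_*$.

\begin{lema}\label{separation}
For every $u\in\St(D)$ there is a point $\la_*\in J$ with the following property. Let $X,Y\subset\Pi$ be compact sets such that
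\begin{enumerate}[label=\roman*)]
\item $\varphi_X\leq u$ q.e., and $\varphi_X=0$ in a punctured neighbourhood of $\la_*$;
\item $t\geq u(\la)$ and $t>\varphi_X(\la)$ for every $(\la,t)\in Y$.
\end{enumerate}
Then some Green sum separates $(X,Y)$.
\end{lema}

\begin{proof}
If some point of $J$ has no neighbourhood on which $u$ is harmonic, let $\la_*$ be such a point. Otherwise, let $\la_*=0$. If $Y=\varnothing$, a large multiple of any Green sum separates the pair. So assume that $Y\neq\varnothing$, which implies $u\not\equiv+\infty$.

Write $\varphi=\varphi_X$, and let $C\subset J$ be a compact interval containing the projections of $X$ and $Y$. By \emph{i}, $\widehat\varphi\leq u$. Fix $(\la_0,t_0)\in Y$.

\smallskip
\noindent\emph{Step 1: $\widehat\varphi(\la_0)<t_0$.} Let $U$ be an open disc with $\overline U\subset D$, and suppose that for some constant $c$ we have $\widehat\varphi\geq c$ on $\overline U$ and $\varphi\leq c$ q.e.\ on $U$. The Poisson modification of $\widehat\varphi$ in $U$ belongs to $\St(D)$, does not exceed $\widehat\varphi$, and is still $\geq\varphi$ q.e. By minimality, $\widehat\varphi$ is harmonic on $U$. Taking $c=0$, we see that $\widehat\varphi$ is harmonic outside the compact set $C'=\overline{\{\varphi>0\}}\setminus\{\la_*\}$.

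Suppose that $\widehat\varphi(\la_0)\geq t_0$. Then \emph{ii} gives
\[
\widehat\varphi(\la_0)=u(\la_0)=t_0>\varphi(\la_0)\geq0.
\]
By semicontinuity, the above argument applies to a small disc $U$ centered at $\la_0$. Thus $u-\widehat\varphi$ is nonnegative and superharmonic on the domain $(D\setminus C')\cup U$, and it vanishes at $\la_0$. Hence $u=\widehat\varphi$ almost everywhere, and so everywhere in $D$.

In particular, $u$ is harmonic near $\la_*$. By the choice of $\la_*$, it is harmonic near every point of $J$. Then $\widehat\varphi$ is harmonic on all of $D$. But a large multiple of $g(\cdot,a)$, with $a\notin\RR$, dominates $\varphi$, and hence $\widehat\varphi$. Proposition \ref{green}\,\emph{iii} gives $\widehat\varphi=0$, contradicting $t_0>0$.

\smallskip
\noindent\emph{Step 2: a continuous function in $\St(D)$ separates $(X,Y)$.} By Step 1 and \emph{ii}, there is $c>0$ with $\varphi(\la_0)<\widehat\varphi(\la_0)+c<t_0$. The set
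\[
Z=\{\la\in C:\ \varphi(\la)\geq\widehat\varphi(\la)+c\}
\]
is compact and polar, and $\la_0\notin Z$. By Proposition \ref{green}\,\emph{i}, there is $p\in\St(D)$ which is infinite on $Z$ and finite at $\la_0$. For small $\delta>0$, the function $\widehat\varphi+c+\delta p$ is smaller than $t_0$ at $\la_0$ and strictly larger than $\varphi$ on $C$.

Let $v_n$ be continuous potentials increasing to this function on $C$. The compact sets $\{\la\in C:\varphi(\la)\geq v_n(\la)\}$ decrease and have empty intersection. So some $v=v_n$ satisfies $v>\varphi$ on $C$, as well as $v(\la_0)<t_0$. The inequality $v(\la)<t$ persists for $(\la,t)$ near $(\la_0,t_0)$. By compactness of $Y$, the minimum $v_0$ of finitely many such functions separates $(X,Y)$.

\smallskip
\noindent\emph{Step 3: passage to a Green sum.} By compactness, every function sufficiently close to $v_0$, uniformly on $C$, separates $(X,Y)$. By Proposition \ref{green}\,\emph{ii} and Dini's theorem, we may replace $v_0$ by a potential $\int g(\cdot,a)\varrho(a)\,da$. The functions $g(\la,\cdot)$, $\la\in C$, form a bounded set in $L^2(\operatorname{supp}\varrho)$. Hence, deleting a thin strip around $\RR$ from the region of integration produces a uniformly small error on $C$. The kernel $g$ is uniformly continuous on the product of $C$ with the remaining compact region. So the resulting integral is a uniform limit on $C$ of Riemann sums, whose coefficients may be taken positive and rational.
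\end{proof}

The last ingredient is purely topological. It is in the spirit of the classical constructions of sequences of continuous functions with a prescribed set of convergence \cite{Sie}.

\begin{lema}\label{exhaustion}
Let $W'\subseteq\Pi$ be an $F_\sigma$ set whose vertical sections are intervals containing $0$. There are compact sets $X_k\subseteq W'$ and $Y_k\subset\Pi$, $k\in\NN$, such that:
\begin{enumerate}[label=\roman*)]
\item $t>\varphi_{X_k}(\la)$ for every $(\la,t)\in Y_k$;
\item each point of $W'$ belongs to $X_k$ for all but finitely many $k$;
\item each point of $\Pi\setminus W'$ belongs to $Y_k$ for infinitely many $k$.
\end{enumerate}
\end{lema}

\begin{proof}
Write $W'$ as an increasing union of compact sets $K_m$, and put $\varphi_m=\varphi_{K_m}$. A point $(\la,t)\in\Pi$ lies in $W'$ if and only if $t\leq\varphi_m(\la)$ for some $m$. Since $\varphi_m$ is bounded and upper semicontinuous, there are continuous functions $f_{m,1}>f_{m,2}>\cdots$ on $J$ converging pointwise to $\varphi_m$. Set $f_{m,0}=+\infty$, and consider the open sets
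\[
O_{m,i}=\{\la\in J:\ \varphi_i(\la)<f_{m,i-1}(\la)\},\qquad m,i\in\NN.
\]
Let $\delta_{m,i}$ be the distance to $\RR\setminus O_{m,i}$. For $j\in\NN$, define
\[
C_{m,i,j}=\{2^{-j}\leq\delta_{m,i}\leq2^{1-j}\}\ \subseteq\ O_{m,i,j}=\{2^{-j-1}<\delta_{m,i}<2^{2-j}\}\ \subseteq\ O_{m,i}.
\]
For fixed $m$ and $i$, the compact sets $C_{m,i,j}$ cover $O_{m,i}$, and each point lies in only finitely many of the open sets $O_{m,i,j}$. Enumerate the triples $(m,i,j)\in\NN^3$ by $k\in\NN$, and let
\begin{align*}
Y_k&=\{(\la,t):\ \la\in C_{m,i,j},\ f_{m,i}(\la)\leq t\leq m\},\\
U_k&=\{(\la,t):\ \la\in O_{m,i,j},\ t>f_{m,i+1}(\la)\},\qquad X_k=K_k\setminus U_k.
\end{align*}
The sets $X_k$ and $Y_k$ are compact, possibly empty.

\smallskip
\noindent\emph{i.} If $(\la,t)\in Y_k$, then $\varphi_{X_k}(\la)\leq f_{m,i+1}(\la)<f_{m,i}(\la)\leq t$.

\smallskip
\noindent\emph{ii.} Let $(\la,t)\in K_{m_0}$. We must show that it lies in only finitely many $U_k$. If it lies in $U_k$, then $\varphi_m(\la)<t\leq\varphi_{m_0}(\la)$, so $m<m_0$. If in addition $i\geq m_0$, then
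\[
f_{m,i+1}(\la)<t\leq\varphi_i(\la)<f_{m,i-1}(\la),
\]
which for each $m$ holds for at most two values of $i$. So only finitely many pairs $(m,i)$ are possible, and for each of them only finitely many $j$.

\smallskip
\noindent\emph{iii.} Let $(\la,t)\in\Pi\setminus W'$ and $m\geq t$. Since $\varphi_m(\la)<t$, there is $i\in\NN$ with $f_{m,i}(\la)\leq t<f_{m,i-1}(\la)$. Since also $\varphi_i(\la)<t$, we have $\la\in O_{m,i}$. Thus $(\la,t)\in Y_k$ for some triple with first entry $m$.
\end{proof}

\subsection{The characterization and its consequences}

We can now prove the main result.

\begin{thm}\label{main}
Let $J$ be a nonempty bounded open interval and $W\subseteq J\times[\half,\infty)$. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $W$ is a source set;
\item $W$ is $\Omega$-admissible;
\item $W$ is the source set of a constant vector with respect to an orthogonal sum of matrix pencils, each of them positive definite on $J$.
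\end{enumerate}
Moreover, $W$ is a source set of a pencil with $R(B)$ closed if and only if $W$ is $\Omega_M$-admissible for some finite $M$. In this case the pencil in item iii can be chosen with $R(B)$ closed.
\end{thm}

\begin{proof}
The implication \emph{iii}$\to$\emph{i} is trivial. The implication \emph{i}$\to$\emph{ii}, and the necessity in the closed range case, follow from Proposition \ref{necessity} and Lemma \ref{resolvent}\,\emph{i}.

Conversely, let $W$ be $\Omega_M$-admissible for some $M\leq\infty$, with $u$ as in (b). Increasing $M$ if necessary, we assume that $M>1$. Let $W'=\{(\la,t):(\la,t+\half)\in W\}$. Take $X_k$ and $Y_k$ from Lemma \ref{exhaustion}, and $\la_*$ from Lemma \ref{separation}. Define
\begin{align*}
X_k'&=\{(\la,t)\in X_k:\ \la=\la_*\ \text{or}\ |\la-\la_*|\geq1/k\},\\
Y_k'&=\{(\la,t)\in Y_k:\ t\geq u(\la)\}.
\end{align*}
Both sets are compact, the second one because $u$ is lower semicontinuous. Each point of $W'$ still lies in all but finitely many $X_k'$. Each point $(\la,t)\in\Pi\setminus W'$ satisfies $t\geq\sigma_W(\la)-\half\geq u(\la)$, so it still lies in infinitely many $Y_k'$.

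Since $X_k'\subseteq W'$, we have $\varphi_{X_k'}\leq\sigma_W-\half$ on $J$, and hence $\varphi_{X_k'}\leq u$ q.e. So Lemma \ref{separation} applies to $(X_k',Y_k')$. Let $A_k$, $B_k$ and $b^{(k)}$ be given by Lemma \ref{block} for this pair, with $\delta=2^{-k}$. Then, for $(\la,t)\in\Pi$,
\begin{equation}\label{series}
\sum_{k\geq1}\big\|(A_k+\la B_k)^{-t-1/2}\,b^{(k)}\big\|^2<\infty\quad\Longleftrightarrow\quad(\la,t)\in W'.
\end{equation}
Add the block $A_0=I$, $B_0=\operatorname{diag}(1,-1)$, $b^{(0)}=0$ on $\CC^2$, and set
\[
A=\bigoplus_{k\geq0}A_k,\qquad B=\bigoplus_{k\geq0}B_k,\qquad b=\big(b^{(k)}\big)_{k\geq0}.
\]
The operators $A$ and $B$ are bounded and $I_\geq(A,B)=[-1,1]$. Since $(0,0)\in W'$, \eqref{series} shows that $b$ belongs to the orthogonal sum and to $R(A^{1/2})$. It also shows that the source set of $b$ is $W$. Finally, $\spec(B)\subseteq\Delta\cup\{0\}$, so $R(B)$ is closed when $M<\infty$.
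\end{proof}

\begin{obs}
Nothing is lost by considering only $s\geq\half$. If $J=(-1,1)$, then $(1-|\la|)A\leq P(\la)\leq2A$. By the L\"owner--Heinz inequality and Douglas' theorem \cite{Dou}, $R(P(\la)^s)=R(A^s)$ for $\la\in J$ and $0<s\leq\half$.
\end{obs}

The order function obeys two dichotomies, and their exceptional sets can be described exactly.

\begin{cor}\label{dichotomy}
Let $\sigma$ be the order function of a source set.
\begin{enumerate}[label=\roman*)]
\item Either $\inf_C\sigma>\half$ for every compact $C\subset J$, or $\{\sigma>\half\}$ is a polar $F_\sigma$ set.
\item Either $\sigma\equiv+\infty$, or $\sigma<\infty$ q.e.
\end{enumerate}
Conversely, for every polar $F_\sigma$ set $Z\subset J$ there is an order function equal to $+\infty$ on $Z$ and to $\half$ on $J\setminus Z$. In particular, every such $Z$ is the exceptional set in item i.
\end{cor}

\begin{proof}
The function $u$ in (b) is lower semicontinuous, and it is either positive everywhere or identically zero. It is also either finite q.e.\ or identically $+\infty$. The set $\{\sigma>\half\}$ is the projection of the $\sigma$-compact set $W\cap\{s>\half\}$, so it is an $F_\sigma$ set. For the converse, $(J\times\{\half\})\cup(Z\times[\half,\infty))$ is admissible with $u=0$.
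\end{proof}

If $B$ is compact relative to the pencil, the order function is essentially constant.

\begin{cor}
Let $\la_0$ be the midpoint of $J$, and assume that $B=P(\la_0)^{1/2}GP(\la_0)^{1/2}$ with $G$ compact and selfadjoint. Then, for every order function $\sigma$ of $P$, there is $c\in[\half,\infty]$ such that $\sigma\geq c$ on $J$ and $\sigma=c$ q.e.
\end{cor}

\begin{proof}
By Lemma \ref{resolvent}\,\emph{ii}, $\CC\setminus D_P$ is closed and polar. Hence every function in $\St(D_P)$ is constant, by the extended Liouville theorem \cite[\S3.6]{Ran}. Now apply Proposition \ref{necessity}.
\end{proof}

Given a compact set $K\subset J$, let $\omega_K$ be the least function in $\St(\Omega)$ which is $\geq1$ q.e.\ on $K$. Then $0\leq\omega_K\leq1$, and outside $K$ it is the harmonic measure of $K$ in $\Omega\setminus K$. It vanishes if $K$ is polar, and it is positive everywhere otherwise.

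\begin{cor}\label{harmonic}
Let $K\subset J$ be compact and $s_0>\half$. If $b(\la)\in R(P(\la)^{s_0})$ for every $\la\in K$, then
\[
\sigma(\la)\geq\half+\big(s_0-\half\big)\,\omega_K(\la)\qquad\text{for every }\la\in J.
\]
There are a pencil and a vector satisfying the hypothesis for which equality holds at every point of $J\setminus K$.
\end{cor}

\begin{proof}
The function $u$ in (b) is $\geq s_0-\half$ q.e.\ on $K$, so $u\geq(s_0-\half)\omega_K$. For the second assertion, take $u=(s_0-\half)\omega_K$ and
\begin{equation}\label{extremal}
W=\big\{(\la,s):\ \la\in J,\ \half\leq s<\half+u(\la)\big\}\ \cup\ \big(J\times\{\half\}\big)\ \cup\ \big(K\times[\half,s_0]\big).
\end{equation}
The first of these sets is relatively open in $J\times[\half,\infty)$, and $\half+u=s_0$ q.e.\ on $K$. So $W$ is $\Omega$-admissible, and Theorem \ref{main} applies.
\end{proof}

\begin{example}
Let $J=(-1,1)$ and $K=[-k,k]$, with $0<k<1$. A Schwarz--Christoffel map takes the upper half-plane onto a rectangle in which $K$ and $\RR\setminus J$ correspond to opposite sides. This gives
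\[
\omega_K(\la)=\frac{\Phi(|\la|)}{\Phi(k)}\quad\text{for }k<|\la|<1,\qquad\Phi(y)=\int_y^1\frac{dx}{\sqrt{(x^2-k^2)(1-x^2)}}.
\]
Thus, if \eqref{normal} is solvable for $|\la|\leq k$, then $b(\la)\in R(P(\la)^s)$ whenever $k<|\la|<1$ and $1\leq 2s<1+\Phi(|\la|)/\Phi(k)$. The upper bound for $s$ cannot be increased at any of these $\la$.
\end{example}

\section{On the solvability of a regularized QP1EQC}\label{QP}

We now consider Problem \ref{pb2}. A Krein space can be regarded as a Hilbert space with a form $[x,y]=\PI{Hx}{y}$, where $H$ is bounded, selfadjoint and invertible. We denote by $T^\#$ and $V^\#$ the adjoints with respect to these forms. As in \cite[\S4]{GMM1}, put
\[
A=T^\#T,\qquad B=V^\#V,\qquad b(\rho)=T^\#w_0+\rho V^\#z_0.
\]
Then
\[
F_\rho(x)=\PI{P(\rho)x}{x}-2\re\PI{x}{b(\rho)}+F_\rho(0).
\]
Throughout the section $J=(\rho_-,\rho_+)$ is a fixed nonempty bounded interval with $0\notin\overline J$. By an \emph{instance} we mean data $(T,V,w_0,z_0)$ as in Problem \ref{pb2} that satisfy the following conditions.

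\begin{hyp}
The operators $A$ and $B$ are indefinite, $I_\geq(A,B)=\overline J$, and $F_\rho$ is bounded below for every $\rho\in J$.
\end{hyp}

For $\rho\in J$, the function $F_\rho$ is bounded below if and only if $|\PI{x}{b(\rho)}|\leq c\|P(\rho)^{1/2}x\|$ for some $c$ and all $x$. By Douglas' theorem \cite{Dou}, this means that $b(\rho)\in\Rg$. So every instance has a source set.

\begin{prop}\label{krein}
A set $W$ is the source set of an instance if and only if it is $\Omega_M$-admissible for some finite $M$.
\end{prop}

\begin{proof}
Since $V$ is surjective, $R(V^\#V)=R(V^\#)$ is closed. Hence the condition is necessary, by Theorem \ref{main}.

For the converse, it is enough to realize any pencil with $I_\geq(A,B)=\overline J$ and $R(B)$ closed, together with any constant vector $b\in\Rg$. Let $\EE=R(B)$ with the form $\PI{B\,\cdot}{\cdot}$, let $V$ be the orthogonal projection onto $\EE$, and let $z_0=0$. Let $\KK=\HH\oplus\HH$, with
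\[
[(x,y),(x',y')]_\KK=\PI{x}{y'}+\PI{y}{x'},\qquad Tx=(x,\half Ax),\qquad w_0=(0,b).
\]
Then $T$ has closed range, $T^\#T=A$, $V^\#V=B$ and $T^\#w_0=b$.

The operator $B$ is indefinite because $I_\geq(A,B)$ is nonempty and bounded. The operator $A$ is not positive semidefinite because $0\notin\overline J$. It is not negative semidefinite either, since otherwise $\rho B\geq-A\geq0$ for $\rho\in J$.
\end{proof}

\subsection{Solvability and the regularization parameter}

Given an instance, let
\[
\Lambda=\{\rho\in J:\ F_\rho\text{ attains its infimum}\}=\{\rho\in J:\ b(\rho)\in R(P(\rho))\}.
\]

\begin{thm}\label{Fsigma}
A set $E\subseteq J$ equals $\Lambda$ for some instance if and only if $E$ is an $F_\sigma$ set.
\end{thm}

\begin{proof}
The set $\Lambda$ is a horizontal section of a source set, so it is an $F_\sigma$ set. Conversely, if $E$ is an $F_\sigma$ set, then
\begin{equation}\label{WE}
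W=\big(J\times[\half,1)\big)\cup\big(E\times\{1\}\big)
\end{equation}
is $\Omega_M$-admissible for every $M$, with $u=\half$. Now apply Proposition \ref{krein}.
\end{proof}

Hence solvability at some parameters never implies solvability at another one. What does propagate is the speed at which the infimum is approached. For $\eps>0$, let
\[
e_\rho(\eps)=\min_{x\in\HH}\big(F_\rho(x)+\eps\|x\|^2\big)-\inf_{x\in\HH}F_\rho(x),
\]
and define
\[
\theta(\rho)=\sup\{\theta\in[0,1]:\ e_\rho(\eps)=O(\eps^\theta)\ \text{as }\eps\to0\}.
\]

\begin{lema}\label{theta}
For every instance and every $\rho\in J$, $\theta(\rho)=\min\{1,2\sigma(\rho)-1\}$.
\end{lema}

\begin{proof}
Let $\mu_b$ be the spectral measure of $P(\rho)$ at $b(\rho)$. The penalized minimum equals $F_\rho(0)-\int(x+\eps)^{-1}d\mu_b$, and it decreases to $\inf F_\rho$ as $\eps\to0$. Thus
\[
e_\rho(\eps)=\int\frac{\eps}{x(x+\eps)}\,d\mu_b(x).
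\]
For $0\leq\theta\leq1$, it follows that
\[
\frac{\mu_b([0,\eps])}{2\eps}\leq e_\rho(\eps)\leq\eps^\theta\int x^{-1-\theta}\,d\mu_b(x).
\]
By the second inequality, $e_\rho(\eps)=O(\eps^\theta)$ if $b(\rho)\in R(P(\rho)^{(1+\theta)/2})$. By the first one, $e_\rho(\eps)=O(\eps^\theta)$ implies $\mu_b([0,\eps])=O(\eps^{1+\theta})$, and hence $2\sigma(\rho)\geq1+\theta$.
\end{proof}

\begin{thm}\label{rate}
Let $K\subset J$ be compact and $\rho\in J\setminus K$. Then the infimum of $\theta(\rho)$, over all the instances with $K\subseteq\Lambda$, equals $\omega_K(\rho)$. In particular, it is positive if and only if $K$ has positive logarithmic capacity.
\end{thm}

\begin{proof}
If $K\subseteq\Lambda$, then $\theta(\rho)\geq\omega_K(\rho)$ by Lemma \ref{theta} and Corollary \ref{harmonic} with $s_0=1$.

For the reverse inequality, let $M>\max\{|\rho_-|,|\rho_+|\}$, and let $\chi_M$ be the harmonic measure in $\Omega$ of the set $\{x\in\RR:|x|>M\}$. Extend
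\[
u=\half\min\{1,\omega_K+\chi_M\}
\]
to $\Omega_M$ by the value $\half$. At the added points $u$ is continuous, because $\chi_M$ tends to $1$ there, and it takes its maximum value. Hence $u\in\St(\Omega_M)$. Also, $u=\half$ q.e.\ on $K$.

So the set \eqref{extremal}, formed with this $u$ and $s_0=1$, is $\Omega_M$-admissible. By Proposition \ref{krein} and Lemma \ref{theta}, there is an instance with $K\subseteq\Lambda$ and $\theta(\rho)\leq\omega_K(\rho)+\chi_M(\rho)$. Finally, $\chi_M(\rho)\to0$ as $M\to\infty$.
\end{proof}

\subsection{Varying the level of the constraint}

The irregular behaviour in Theorem \ref{Fsigma} is not caused by the regularization. It is already present in the constrained problem.

\begin{prop}\label{levels}
For every $F_\sigma$ set $E\subseteq\RR$ there is an instance such that
\[
\inf\big\{[Tx-w_0,Tx-w_0]_\KK:\ [Vx-z_0,Vx-z_0]_\EE=\beta\big\}
\]
is finite for every $\beta\in\RR$, and it is attained if and only if $\beta\in E$.
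\end{prop}

\begin{proof}
We construct a pencil with $I_\geq(A,B)=[-1,1]$ and $R(B)$ closed, and a vector $b\in\Rg$, such that the conclusion holds for the objective $\PI{Ax}{x}-2\re\PI xb$ and the constraint $\PI{Bx}{x}=\beta$. This suffices. Indeed, an affine change of the parameter only adds a multiple of the constraint to the objective and rescales $\beta$, and then the realization in the proof of Proposition \ref{krein} applies.

Let $\nu$ be the sum of Lebesgue measure on $\{\half\leq|\tau|\leq1\}$ and unit masses at $\pm1$. Let $\Gamma$ be multiplication by $\tau$ in $L^2(\nu)$. For $|\la|<1$, put
\[
y_\la(\tau)=\frac1{1-\la\tau},\qquad\beta(\la)=-\PI{\Gamma y_\la}{y_\la}=-\int\frac{\tau\,d\nu(\tau)}{(1-\la\tau)^2}.
\]
The function $\beta$ has negative derivative and tends to $\mp\infty$ as $\la\to\pm1$. So it is a homeomorphism of $(-1,1)$ onto $\RR$. Applying \eqref{series}, with $t=\half$, to the set \eqref{WE} formed with $\beta^{-1}(E)$, we obtain continuous functions $f_k\geq0$ on $(-1,1)$ such that $\sum_kf_k(\la)^2<\infty$ if and only if $\beta(\la)\in E$.

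On each compact subinterval of $(-1,1)$, the functions $\la\mapsto\PI{y_\la}{d}$, $d\in L^2(\nu)$, are uniformly dense in the continuous functions. Indeed, if a complex measure $\mu$ annihilates them, the analytic function $\tau\mapsto\int(1-\la\tau)^{-1}d\mu(\la)$ vanishes on $[\half,1]$, so all the moments of $\mu$ vanish. Hence there are $d_k\in L^2(\nu)$ with
\[
|\PI{y_\la}{d_k}-f_k(\la)|\leq2^{-k}\qquad\text{for }|\la|\leq1-1/k.
\]
Let $\eta_k=2^{-k}(1+\|d_k\|)^{-1}$. For $x=(\xi,y)\in\ell^2\oplus L^2(\nu)$, define
\[
\Psi(x)=\sum_k\eta_k^2\,|\xi_k+\PI{y}{d_k}|^2,\qquad\PI{Ax}{x}=\Psi(x)+\|y\|^2,\qquad Bx=(0,-\Gamma y),
\]
and let $b=(0,1)$, where $1$ is the constant function. For fixed $y$, the infimum of $\Psi$ over $\xi\in\ell^2$ is zero, and it is attained if and only if $(\PI{y}{d_k})_k\in\ell^2$. It follows that $I_\geq(A,B)=[-1,1]$. Also, $R(B)$ is closed, and $b\in\Rg$ because $|\PI xb|\leq\|b\|\,\|A^{1/2}x\|$.

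On the set $\{x:\PI{Bx}{x}=\beta(\la)\}$, the objective differs by a constant from
\[
\Psi(x)+\PI{(I-\la\Gamma)(y-y_\la)}{y-y_\la}.
\]
Every vector $(\xi,y_\la)$ belongs to this set, so the infimum of the last expression is zero. It is attained if and only if $(\PI{y_\la}{d_k})_k\in\ell^2$, that is, if and only if $\beta(\la)\in E$.
\end{proof}

\begin{example}
Taking $E=\mathbb{Q}$ in Proposition \ref{levels}, we obtain a QP1EQC problem whose value is finite at every level $\beta$, and which has a minimizer exactly when $\beta$ is rational.
\end{example}

\begin{thebibliography}{99}

\bibitem{ALM} B.~Al-Shutnawi, H.~Liu, D.~Ma, On convergence sets of power series with holomorphic coefficients, arXiv:1707.04054.

\bibitem{And} R.~Andreev, Tikhonov and Landweber convergence rates: characterization by interpolation spaces, arXiv:1503.05742.

\bibitem{AG} D.~H.~Armitage, S.~J.~Gardiner, Classical Potential Theory, Springer, London, 2001.

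\bibitem{Dou} R.~G.~Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413--415.

\bibitem{EHN} H.~W.~Engl, M.~Hanke, A.~Neubauer, Regularization of Inverse Problems, Kluwer, Dordrecht, 1996.

\bibitem{FRY} A.~Fuhrer, T.~Ransford, M.~Younsi, Holomorphic motions, dimension, area and quasiconformal mappings, J. Math. Pures Appl. 177 (2023) 455--483.

\bibitem{GMM1} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'{\i}nez Per\'{\i}a, Linear pencils and quadratic programming problems with a quadratic constraint, arXiv:2201.02439.

\bibitem{GMM2} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'{\i}nez Per\'{\i}a, Indefinite least squares with a quadratic constraint, arXiv:2201.02442.

\bibitem{GMM3} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'{\i}nez Per\'{\i}a, Quadratic programming with one quadratic constraint in Hilbert spaces, arXiv:2303.05204.

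\bibitem{HLS} Y.~Hsia, G.-X.~Lin, R.-L.~Sheu, A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil, arXiv:1312.1400.

\bibitem{Lel} P.~Lelong, On a problem of M.~A.~Zorn, Proc. Amer. Math. Soc. 2 (1951) 11--19.

\bibitem{Neu} A.~Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, SIAM J. Numer. Anal. 34 (1997) 517--527.

\bibitem{Ran} T.~Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

\bibitem{ST} E.~B.~Saff, V.~Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

\bibitem{Sat} A.~Sathaye, Convergence sets of divergent power series, J. Reine Angew. Math. 283/284 (1976) 86--98.

\bibitem{Sie} W.~Sierpi\'nski, Sur l'ensemble des points de convergence d'une suite de fonctions continues, Fund. Math. 2 (1921) 41--49.

\bibitem{Tot} V.~Totik, Weighted Approximation with Varying Weight, Lecture Notes in Math. 1569, Springer, Berlin, 1994.

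\end{thebibliography}

\end{document}
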